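\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bI}{\mathbf I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Isotropic Input Achieves the Low-Outage Capacity of the Jacobi Optical MIMO Channel, with One Exceptional Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly coupled multimode or multicore fiber is commonly modeled by an $N_r\times N_t$ block of an $N\times N$ Haar unitary matrix. Its outage probability is known for the isotropic Gaussian input. Under a total power constraint, however, the outage capacity requires a non-convex minimization over all input covariances. We prove that there is an absolute constant $\epsilon_0>0$ such that the isotropic input achieves the outage capacity at every outage level below $\epsilon_0$, for every SNR and all mode numbers other than $N_t=N_r=N-1$. The constant comes from a compactness argument and is not computed. The exception is real: for $N=3$ and $N_t=N_r=2$, at any SNR, unequal powers are strictly better at all sufficiently small outage levels. The limit of large loss gives Telatar's conjecture for i.i.d.\ Rayleigh channels at outage below $\epsilon_0$, for all antenna numbers and SNRs. We also give an explicit sufficient condition for optimality, and show that at fixed SNR and mode ratios any outage level below one is covered once $N$ is large enough.
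\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{patial} multiplexing over the modes or cores of a fiber turns an optical link into a MIMO channel. The coupling between the modes is random and unknown to the transmitter, and retransmission is rarely practical. The relevant figure of merit is therefore the largest rate that can be sustained with a very small probability of outage \cite{WF}.

For strong coupling and negligible backscattering, the channel matrix is a block of a Haar unitary matrix. This is the Jacobi channel of Dar, Feder and Shtaif \cite{DFS}. Karadimitrakis, Moustakas and Vivo \cite{KMV} derived the model from the scattering matrix of the fiber. They computed its outage probability in closed form and, for many modes, by the Coulomb gas method. Their input is isotropic. Under a total power constraint their formulas thus give a lower bound on the outage capacity, which is defined by optimizing the input covariance. It is pointed out in \cite{DFS} that the optimal covariance is unknown. Laha and Kumar \cite{LK} later found the moment generating function of the mutual information for an arbitrary covariance, and compared power allocations numerically.

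The question has a longer history for i.i.d.\ Rayleigh fading. Telatar \cite{Tel} conjectured that it is always optimal to divide the power equally among some of the antennas. This is true for one receive antenna \cite{JB,AHT}, and for the limiting laws of certain large-antenna channels \cite{LL}. Li, Yan and Gu \cite{LYG} disproved it for the $2\times2$ channel. Their counterexamples have outage close to $0.9$, and they left open whether the conjecture holds at small outage.

In this paper we show that the isotropic input is exactly optimal for the Jacobi channel below an outage threshold that depends on none of the parameters, unless $N_t=N_r=N-1$. In this range the closed formula of \cite{KMV} therefore yields the true outage capacity. The Rayleigh statement follows as a limit. In the excluded family, the analogue of Telatar's conjecture can fail at arbitrarily small outage.

The method is to follow the Coulomb gas as its mutual information increases. We decompose its law into trajectories along which all charges move to the right and no gap closes quickly, and we compare the inputs on each trajectory. The construction combines a monotonicity property of the kind found by Efron for independent variables \cite{Efron} with McCann's displacement interpolation \cite{McC}. The reduction to one dimension is in the spirit of localization \cite{LS}. At high SNR we also use the separation of eigenvalue scales of Zheng and Tse \cite{ZT}.

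\subsection{Outline}

Section \ref{sec:model} describes the model and the problem. Section \ref{sec:exact} treats the exceptional family by a direct calculation. Section \ref{sec:gas} states and proves the main results, and Section \ref{sec:concl} concludes. The longer supporting proofs are in the appendices.

\section{System Model}\label{sec:model}

We write $t=N_t$ and $r=N_r$. The channel is $\mathbf y=U\mathbf x+\mathbf z$, where $U$ is the upper left $r\times t$ block of an $N\times N$ Haar unitary matrix and $\mathbf z$ is unit complex Gaussian noise. Only the receiver knows $U$. An input covariance is admissible if $Q\ge0$ and $\tr Q\le t\rho$, where $\rho>0$. Its mutual information is
\begin{equation}
I_Q=\log\det(\bI+UQU^\dagger).
\end{equation}
Unlike \cite{KMV}, we do not divide by $t$. Except in Corollary \ref{cor:cap} we assume $2\le t\le N-1$ and $1\le r\le N-1$. Put
\[
m=\min(t,r,N-t,N-r),\quad a=|t-r|,\quad b=|N-t-r|,\quad k_0=(t+r-N)_+,\quad d=m(m+a).
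\]
Then $N=2m+a+b$, and $d=1$ exactly when $t=r=N-1$.

The matrix $U^\dagger U$ has a Haar eigenvector matrix $V$ that is independent of its spectrum. The spectrum consists of $k_0$ ones, $(t-r)_+$ zeros, and $m$ random eigenvalues $1>\lambda_1>\dots>\lambda_m>0$ with density proportional to \cite{DFS}
\begin{equation}\label{eq:jac}
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^a(1-\lambda_j)^b .
\end{equation}

\subsection{Statement of Problem}

The outage probability and the outage capacity are
\begin{equation}
P_Q(R)=\PP(I_Q<R),\qquad C_\epsilon=\sup\{R:\ \inf_QP_Q(R)\le\epsilon\}.
\end{equation}
We call the isotropic input $\rho\bI$ \emph{strictly optimal} at rate $R$ if $P_Q(R)>P_{\rho\bI}(R)$ for every other admissible $Q$. We want to know when this happens.

A covariance that does not use the full power lies below a non-isotropic one that does. It therefore suffices to consider
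\[
Q=\rho(\bI+\delta),\qquad \tr\delta=0,\qquad \delta\ge-\bI,\qquad \delta\ne0 .
\]
Let $M=\rho U^\dagger U(\bI+\rho U^\dagger U)^{-1}$ have eigenvalues $\mu_1\ge\dots\ge\mu_t$, and let $\delta_j=(V^\dagger\delta V)_{jj}$. Then
\begin{equation}\label{eq:ZL}
Z:=I_Q-I_{\rho\bI}=\log\det(\bI+\delta M)\ \le\ L:=\tr\delta M=\sum_{j=1}^t\delta_j\mu_j ,
\end{equation}
and $Z$ is concave in $\delta$. We write $|\delta|$ for the Frobenius norm and $\E_V$ for the average over $V$ at fixed spectrum.

\section{Exact Solution for $N_t=N_r=N-1$}\label{sec:exact}

We begin with the family in which low outage does not force isotropy.

\begin{proposition}\label{prop:exc}
Let $t=r=N-1\ge2$ and $(N-3)\rho<1$. If $P_{\rho\bI}(R)$ is positive and sufficiently small, then some admissible $Q$ has smaller outage probability than every equal division of the power among $k$ modes, $1\le k\le t$.
\end{proposition}

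\begin{IEEEproof}
Let $Q=\mathrm{diag}(q_j)$, $B=\mathrm{diag}(1+q_1,\dots,1+q_t,1)$ and $\kappa_j=q_j/(1+q_j)$. Then $e^{I_Q}$ is the determinant of the compression of $B$ to a uniform random hyperplane. If $w$ is the unit normal of that hyperplane,
\[
e^{I_Q}=\det B\cdot w^\dagger B^{-1}w=\det B\,\Big(1-\sum_{j\le t}\kappa_j|w_j|^2\Big).
\]
The vector $(|w_j|^2)_{j\le t}$ is uniform on the solid simplex. Hence
\begin{equation}\label{eq:exc}
1-P_Q(R)=\prod_{j\le t}\frac z{\kappa_j},\qquad z=1-\frac{e^R}{\det B},
\end{equation}
provided $0\le z\le\min_j\kappa_j$. If the isotropic outage is $\epsilon\in(0,1)$, then $z=\frac\rho{1+\rho}(1-\epsilon)^{1/t}$ at $Q=\rho\bI$, so \eqref{eq:exc} holds nearby. For $q=\rho+\eta$ with $\sum\eta_j=0$, the logarithm of \eqref{eq:exc} changes by
\begin{equation}\label{eq:exc2}
\frac{|\eta|^2}{2(1+\rho)^2}\Big[\frac{2\rho+1}{\rho^2}-t\,\frac{1-z}z\Big]+O(|\eta|^3).
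\end{equation}
As $\epsilon\to0$ the bracket tends to $(1-(N-3)\rho)/\rho^2>0$. So a small perturbation beats the isotropic input.

With $k<t$ equally powered modes, the essential infimum of $I_Q$ is $(k-1)\log(1+t\rho/k)$. This is less than $(t-1)\log(1+\rho)$, which is less than $R$. The outage of such an input thus stays bounded away from zero as $\epsilon\to0$.
\end{IEEEproof}

For $N=3$ the bracket in \eqref{eq:exc2} is positive exactly when $\sqrt\epsilon<(2\rho+1)/(2\rho^2+2\rho+1)$. For example, at outage $10^{-4}$ the isotropic input is suboptimal for every $\rho\le99$.

\section{Coulomb Gas Methodology}\label{sec:gas}

Our main result says that no other mode numbers behave in this way.

\begin{theorem}[Optimality at Low Outage]\label{thm:main}
There is an absolute constant $\epsilon_0\in(0,1/e)$ with the following property. Let $2\le t\le N-1$, $1\le r\le N-1$, $(t,r)\ne(N-1,N-1)$ and $\rho>0$. Then the isotropic input is strictly optimal at every rate with $0<P_{\rho\bI}(R)\le\epsilon_0$.
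\end{theorem}

\begin{corollary}\label{cor:cap}
(i) Let $1\le t,r\le N$, $(t,r)\ne(N-1,N-1)$, $\rho>0$ and $0<\epsilon<\epsilon_0$. Then $C_\epsilon$ is the $\epsilon$-quantile of $I_{\rho\bI}$.

(ii) For the i.i.d.\ Rayleigh channel with any antenna numbers and any SNR, the isotropic input minimizes the outage probability at every rate at which its own outage is below $\epsilon_0$.
\end{corollary}

The proof distinguishes three situations: a steep density of the mutual information, many modes, and few modes at high SNR. We treat them in turn and then show that they cover all cases. The letters $c,C$ denote positive constants that may change from line to line and depend only on quantities that are held fixed or bounded.

\subsection{The Gas at Fixed Mutual Information}

From now on we subtract the constant $k_0\log(1+\rho)$ from all rates and mutual informations. The isotropic mutual information becomes
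\[
X=\sum_{j=1}^my_j,\qquad y_j=\log(1+\rho\lambda_j).
\]
Let $F$, $f$ and $\sigma^2$ be its distribution function, density and variance, so that $F(R)=P_{\rho\bI}(R)$. We take $f$ continuous on $(0,m\log(1+\rho))$ and zero elsewhere. By \eqref{eq:jac}, the density of $y$ is $e^{-\mathcal E(y)}$, where
\begin{equation}\label{eq:energy}
\mathcal E(y)=\sum_j\phi_1(y_j)+\sum_{i<j}\phi_2(y_i-y_j),
\end{equation}
\[
\phi_1(s)=\mathrm{const}-ms-a\log(e^s-1)-b\log(1+\rho-e^s),\qquad \phi_2(s)=-2\log\sinh(s/2).
\]
Here $\phi_1=+\infty$ outside $[0,\log(1+\rho)]$, and $\phi_2=+\infty$ for $s\le0$. Both functions are convex, so $f$ is log-concave by Pr\'ekopa's theorem. We use the following standard properties of log-concave laws \cite{Bob,LV}. The function $1-F$ is log-concave, so $f/(1-F)$ is nondecreasing. Each side of the mean has probability at least $1/e$. Finally,
\begin{equation}\label{eq:lc}
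c\min(F,1-F)\le\sigma f\le1 .
\end{equation}

At fixed spectrum, $L$ is also log-concave. Indeed, the eigenvalues of the leading principal submatrices of $V^\dagger\delta V$ are jointly uniform on a convex polytope \cite{Bar}, and $L$ is linear in them. Repeated eigenvalues of $\delta$ are covered by a limit. Moreover $\E_VL=0$, and $L$ is nondegenerate unless all $\mu_j$ are equal. Thus, for almost every spectrum,
\begin{equation}\label{eq:grun}
\PP_V(L<0)\ge1/e .
\end{equation}

Let $\pi_x$ be the law of $y$ given $X=x$. Inequalities between vectors are componentwise. The next three lemmas are proved in Appendices \ref{app:tr}--\ref{app:jump}.

\begin{lemma}\label{lem:tr}
Let $0<x_0<x_1<m\log(1+\rho)$. There is a coupling $(y^0,y^1)$ of $\pi_{x_0}$ and $\pi_{x_1}$ with $y^0\le y^1$ such that, for all $\theta\in(0,1)$ and $x_\theta=(1-\theta)x_0+\theta x_1$,
\begin{equation}\label{eq:tr}
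f(x_0)^{1-\theta}f(x_1)^\theta\ \mathrm{Law}\big((1-\theta)y^0+\theta y^1\big)\le f(x_\theta)\,\pi_{x_\theta}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $S=\sum_j\rho\lambda_j(1-\lambda_j)/(1+\rho\lambda_j)$. The variable $N\sum\lambda_j$ has mean $d$ and variance
\[
v=\frac{t\,r(N-t)(N-r)}{N^2-1}\asymp m\big(m+\min(a,b)\big).
\]
Furthermore,
\begin{align}
&\E\Big[d-N\sum\lambda_j;\,X<x\Big]=f(x)\,\E[S\mid X=x],\label{eq:ibp}\\
&\Var S\le\sigma^2\le\min\Big\{\frac{\rho^2v}{N^2},\ \sum_{j=1}^m\frac2{a+j}\Big\},\label{eq:var}\\
&\frac{\rho v}{N+4\rho(m+a)}\le\E S\le\sigma\sqrt v .\label{eq:ES}
\end{align}
If $\sigma$ is bounded, then $\E S\ge c\sigma\sqrt v$. Conditioning on $X<x$ makes $\lambda$ stochastically smaller.
\end{lemma}

\begin{lemma}\label{lem:jump}
Along any sequence of channels and rates with $d\ge2$, $\sigma$ bounded and $F(R)\to0$, we have $\sigma f(R)\to0$.
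\end{lemma}

We also use a theorem of Kamae and Krengel \cite{KK}. On a compact metric space with a closed partial order, every stochastically increasing one-parameter family of probability measures is the family of marginals of a process with increasing paths.

\subsection{Steep Density}

The following condition involves only the isotropic density, which is given in closed form in \cite{KMV}.

\begin{theorem}[Explicit Criterion]\label{thm:steep}
Let $0<F(R)<1$, and suppose that for some $W>0$
\begin{equation}\label{eq:steep}
f(R+W)\ge e^{4+3W}f(R).
\end{equation}
Then the isotropic input is strictly optimal at rate $R$.
\end{theorem}

\begin{IEEEproof}
Put $\beta=3+4/W$, $h=3/\beta<W$ and $\chi(s)=e^s/(1-s/W)$. For $k<t$ put $g_k=\mu_k-\mu_{k+1}$ and $\Sigma_k=\delta_1+\dots+\delta_k$. Then $L=\sum_kg_k\Sigma_k$.

\emph{Step 1: trajectories.} For $-R<s\le0$, couple $\pi_{R+s}$ with $\pi_{R+W}$ by Lemma \ref{lem:tr}. Let $y$ be the starting point of a segment of this coupling, and $y'$ its point at level $R+s'$, where $s<s'<W$. Each coordinate increases by at most $s'-s$. Each gap between neighboring coordinates keeps at least the fraction $(W-s')/(W-s)$ of its size. Both statements remain true for the vector $\hat y\in\mathbb R^t$ that includes the deterministic eigenvalues. Since $g_k=e^{-\hat y_{k+1}}(1-e^{-(\hat y_k-\hat y_{k+1})})$ and $1-e^{-z}$ is concave,
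\begin{equation}\label{eq:order}
y\le y',\qquad \chi(s)g_k(y)\le\chi(s')g_k(y')\quad\text{for all }k.
\end{equation}

These relations define a closed partial order on the compact set of configurations with $X\le R$. Adjoin an isolated least element. By \eqref{eq:steep} and log-concavity, for $s\le0$ we have
\[
f(R+s)\le e^{\beta s}f(R),\qquad f(R+W)\ge e^{\beta(W-s)}f(R+s).
\]
So the measure $e^{-\beta s}f(R+s)\pi_{R+s}/f(R)$ has mass at most one. Place its missing mass on the least element. By \eqref{eq:tr} and \eqref{eq:order}, the resulting family is stochastically increasing in $s\le0$.

Realize this family by an increasing path $y(s)$, which leaves the least element at a time $s_0\le0$. Continue the path from $y(0)$ along the segments that couple $\pi_R$ with $\pi_{R+W}$. The path is monotone and has coordinate sum $R+s$, so it extends continuously to $[s_0,h]$, and it satisfies \eqref{eq:order} there. The measure $f(R)e^{\beta s}\PP(y(s)\in\cdot\,,\ s>s_0)$ equals $f(R+s)\pi_{R+s}$ for almost every $s<0$. By \eqref{eq:tr} it is at most $f(R+s)\pi_{R+s}$ for $s>0$.

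Take $V$ independent of the path, and let $L(s)$ be the value of $L$ at $y(s)$. By \eqref{eq:ZL},
\begin{equation}\label{eq:rays}
P_Q(R)-F(R)\ge f(R)\,\E\int_{s_0}^he^{\beta s}\big(1_{s+L(s)<0}-1_{s<0}\big)\,ds .
\end{equation}
Fix the path. Since $\delta_j\ge-1$, each function $z+\delta_j(1-e^{-z})$ is nondecreasing for $z\ge0$. Hence $s+L(s)$ is nondecreasing. Put $\ell=\max(s_0,-h)$ and
\[
\hat s=\sup\{s\in[\ell,h]:s+L(s)<0\},\qquad \sup\emptyset=\ell,\qquad u=\beta\hat s\in[-3,3].
\]
The integral in \eqref{eq:rays} is at least $\psi(u)/\beta$, where $\psi(u)=e^u-1$ for $u>-3$ and $\psi(-3)=-1$. It remains to show that $\E_V\psi(u)>0$.

\emph{Step 2: a correlation inequality.} The $\delta_j$ are exchangeable. For $i<j$, exchanging $\delta_i$ and $\delta_j$ lowers $L(s)$ by $(\delta_i-\delta_j)(\mu_i-\mu_j)$. Averaging over this exchange gives $\E_V[\delta_i-\delta_j;\,L(s)<-s]\le0$. Since $t\Sigma_k=\sum_{i\le k<j}(\delta_i-\delta_j)$, we obtain $\E_V[\Sigma_k;\,\hat s>s]\le0$ for $\ell\le s<h$. The function $\chi(s)g_k(y(s))$ is nondecreasing and $\E_V\Sigma_k=0$. Therefore
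\begin{equation}\label{eq:corr}
\E_V[\chi(\hat s)L(\hat s)]=\sum_k\int_\ell^h\E_V[\Sigma_k;\,\hat s>s]\,d(\chi g_k)(s)\le0 .
\end{equation}

\emph{Step 3: comparison.} With $\alpha=3/\beta\in(0,1)$ we have $\log\chi(u/\beta)=\alpha u/3-\log(1-(1-\alpha)u/4)$. Hence $\chi(u/\beta)\ge e^{u/3}$ on $[-3,0]$, and by convexity $\chi(u/\beta)\le4^{u/3}\le e^{u/2}$ on $[0,3]$. It follows that
\begin{equation}\label{eq:psi}
u\,\chi(u/\beta)\le\psi(u)\quad\text{on }[-3,3],\text{ strictly for }u>0 .
\end{equation}
For $u>0$ this uses $ue^{u/2}<e^u-1$. For $u<0$, note that $ze^{-z/3}-1+e^{-z}$ vanishes at zero, first increases and then decreases on $[0,3]$, and that $3/e>1$.

Let $B=\{L(h)<-h\}$, so that $u=3$ on $B$. If $\PP_V(B)>e^{-3}$, then $\E_V\psi(u)\ge e^3\PP_V(B)-1>0$. Otherwise \eqref{eq:grun} and log-concavity give $\PP_V(-L(h)>h+z)\le\PP_V(B)e^{-2z/h}$ for $z\ge0$. Thus $\E_V[-L(h);B]\le\frac32h\,\PP_V(B)$. Outside $B$ we have $-L(\hat s)\le\hat s$. Since $\chi(h)\le4$, \eqref{eq:corr} gives
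\[
0\le\E_V[u\,\chi(u/\beta);B^c]+18\,\PP_V(B)<\E_V\psi(u).
\]
The last step uses \eqref{eq:psi}, $18<e^3-1$, and $\PP_V(u>0)=\PP_V(L(0)<0)>0$.
\end{IEEEproof}

\subsection{Many Modes}

When the mutual information has fluctuations of order at least one, the outage need not be small.

\begin{theorem}[Large Systems]\label{thm:large}
For every $\eta>0$ there is $t_0(\eta)$ such that the isotropic input is strictly optimal whenever $t\ge t_0(\eta)$, $\sigma\ge\eta$ and $0<F(R)\le1-\eta$.
\end{theorem}

Suppose that $\rho$ is fixed and that $t/N$ and $r/N$ tend to limits in $(0,1)$, as in \cite{KMV}. Then \eqref{eq:ES} bounds $\sigma$ from below. So for each fixed $\epsilon\in(0,1)$, the isotropic input achieves $C_\epsilon$ exactly for all large $N$.

\begin{IEEEproof}
Constants may depend on $\eta$, and $o(\cdot)$ refers to $t\to\infty$. By Theorem \ref{thm:steep} we may assume that \eqref{eq:steep} fails for all $W$. By \eqref{eq:lc} we can choose $R'=R+c\le R+1$ with $F(R')\le1-\eta/2$. The failure of \eqref{eq:steep} and the monotonicity of $f/(1-F)$ give $f\asymp f(R)$ on $[R,R']$. Using \eqref{eq:lc} and \eqref{eq:var},
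\begin{equation}\label{eq:slab}
cf(R)\le F(R')\le C\sigma f(R),\qquad \sigma^2\le2+2\log t .
\end{equation}

\emph{Step 1: many modes carry signal.} Let $\bar\mu=\tr M/t$. We claim that, for some $c_1>0$,
\begin{equation}\label{eq:mubar}
\PP(\bar\mu<c_1\mid X<R')\le C/t .
\end{equation}
By \eqref{eq:var} and $\sigma\ge\eta$, we have $a\le Cm$, $v\asymp m^2$ and $\rho\ge\rho^*:=cN/m$. If $k_0\ge t/2$, then $\bar\mu\ge c$ surely.

Otherwise $m\asymp t$. Let $S^*$ be the statistic $S$ with $\rho^*$ in place of $\rho$. It satisfies $S^*\le t\bar\mu$ and is $\rho^*$-Lipschitz in the $\ell^1$ norm of $\lambda$. Lemma \ref{lem:mom} gives $\E S^*\ge cm$ and $\Var S^*\le C$. Couple $\lambda$ monotonically with its version conditioned on $X<R'$. By \eqref{eq:ibp}, \eqref{eq:slab} and $S\le m$, their expected $\ell^1$ distance is at most $Cm/N$. Hence $\E[\,|S^*-\E S^*|\mid X<R']\le C$, and Markov's inequality proves \eqref{eq:mubar}.

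By \eqref{eq:slab} and \eqref{eq:mubar}, some $x\in[R,R']$ has $\pi_x(\bar\mu<c_1)=o(1)$. Under a monotone coupling of $\pi_R$ and $\pi_x$, the value of $\bar\mu$ changes by at most $1/t$. Thus $\E[\bar\mu^2\mid X=R]\ge c$.

\emph{Step 2: averaging over eigenvectors.} Let $|\delta|\le1/4$. The fourth moments of Haar measure \cite{Mec} give
\[
\E_V\tr(\delta M)^2=|\delta|^2\,\frac{t(\tr M)^2-\tr M^2}{t(t^2-1)}\ge\tfrac12\bar\mu^2|\delta|^2 .
\]
On $0\le M\le\bI$, the function $Z$ is $2|\delta|$-Lipschitz in the Frobenius norm of $M$. We use $z-z^2\le\log(1+z)\le z-z^2/3$ for $|z|\le1/4$, and the Poincar\'e inequality $\Var g\le C\,\mathrm{Lip}(g)^2/t$ on $SU(t)$ \cite{Mec}. They give
\begin{equation}\label{eq:Zmom}
-|\delta|^2\le\E_VZ\le-\tfrac16\bar\mu^2|\delta|^2,\qquad \Var_VZ\le C|\delta|^2/t .
\end{equation}

\emph{Step 3: small $\delta$.} Realize the family $\pi_x$ by a componentwise increasing path, and take $X$, $V$ and the path independent. Let $Z_0$ be the value of $Z$ at level $R$ on the path. At level $x$ we have $|Z-Z_0|\le2|\delta||x-R|$. So $Q$ is in outage whenever $X<R+\zeta$, where $\zeta=-Z_0-4|\delta||Z_0|$.

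Put $\kappa=f(R)/(1-F(R))$, so that $\kappa^2\le Cf(R)$. Log-concavity gives $1-F(R+\zeta)\le\min\{1,(1-F(R))e^{-\kappa\zeta}\}$. The right side has distributional second derivative at most $\kappa^2$ in $\zeta$. By \eqref{eq:Zmom} and Step 1,
\[
P_Q(R)-F(R)\ge f(R)\,\E\zeta-\tfrac12\kappa^2\E\zeta^2\ge f(R)|\delta|^2\big(c-C|\delta|-Ct^{-1/2}\big).
\]
This is positive for large $t$ and $|\delta|\le c_0$, with a suitable $c_0\le1/4$.

\emph{Step 4: large $\delta$.} If $|\delta|>c_0$, apply \eqref{eq:Zmom} to $c_0\delta/|\delta|$. On spectra with $\bar\mu\ge c_1$, the corresponding $Z$ is below $-c_2$ with probability $1-O(1/t)$, for some constant $c_2\in(0,R'-R)$. By concavity the same holds for $\delta$ itself. Hence, by \eqref{eq:mubar} and \eqref{eq:slab},
\[
P_Q(R)\ge F(R+c_2)-CF(R')/t\ge F(R)+(c-o(1))f(R).
\]
This exceeds $F(R)$ for large $t$.
\end{IEEEproof}

\subsection{Few Modes at High SNR}

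Here outage is caused by a group of eigenvalues that are much smaller than their typical size. The corresponding block of the channel is then almost uniformly distributed, and its contribution can be evaluated. The details are in Appendix \ref{app:high}.

\begin{proposition}\label{prop:high}
Consider a sequence of channels and rates with $t,r$ fixed, $d\ge2$, $\rho/N\to\infty$ and $0<F(R)\to0$. Then the isotropic input is eventually strictly optimal.
\end{proposition}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:cap}}

Suppose that no $\epsilon_0$ exists. Then there is a sequence of channels and rates with $d\ge2$ and $0<F(R)\to0$ along which strict optimality fails. By Theorem \ref{thm:steep},
\begin{equation}\label{eq:flat}
f(x)\le e^{4+3(x-R)}f(R)\qquad\text{for all }x\ge R .
\end{equation}
Let $x^*>R$ be the median of $X$, so that $f(x^*)\asymp1/\sigma$. If both $\sigma$ and $x^*-R$ are bounded, then \eqref{eq:flat} gives $\sigma f(R)\ge c$, contradicting Lemma \ref{lem:jump}. After passing to a subsequence there are two cases.

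First let $\sigma\to0$. If $x^*-R\ge1$, then \eqref{eq:flat} and log-concavity give $f\ge e^{-7}f(x^*)$ on $[x^*-1,x^*]$. This is impossible because $f(x^*)\to\infty$. So $x^*-R$ is bounded, and we have the contradiction above.

Now let $\sigma\ge c$. Then $t$ is bounded by Theorem \ref{thm:large}, and $a$ and $\sigma$ are bounded by \eqref{eq:var}. We may take $t$ and $r$ fixed. By Proposition \ref{prop:high}, $\rho/N$ is bounded. Hence $x^*-R\le2\E X\le2\rho d/N$ is bounded, which gives the same contradiction. This proves the theorem.

Part (i) of the corollary follows for $2\le t\le N-1$ and $r\le N-1$, because $\inf_QP_Q(R)$ is nondecreasing in $R$. It is trivial for $t=1$. If $t=N$ or $r=N$, then $I_{\rho\bI}$ is constant, and every higher rate has outage at least $\PP(L\le0)\ge1/e$.

For (ii), fix $t,r$ and multiply $\rho$ and $Q$ by $N$. As $N\to\infty$, $\sqrt NU$ converges in law to the Rayleigh matrix. The limiting mutual information has no atom at any $R>0$, so the inequality of the theorem passes to the limit. \hfill\IEEEQED

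\section{Conclusion}\label{sec:concl}

For all mode numbers other than $N_t=N_r=N-1$, the isotropic input achieves the outage capacity of the Jacobi channel below an absolute outage threshold, at every SNR. In that range the distribution computed in \cite{KMV} describes the best performance of the link. In the exceptional family with $(N-3)\rho<1$, unequal powers do better at all sufficiently small outage levels.

The proof does not give a numerical value of $\epsilon_0$. In particular, we have not shown that the level $10^{-4}$ is covered for every finite system, although Theorem \ref{thm:steep} gives a sufficient condition that can be checked for any given one. The largest possible $\epsilon_0$, and the optimal covariance in the exceptional family, remain to be found.

\appendices

\section{Proof of Lemma \ref{lem:tr}}\label{app:tr}

For $m=1$ the lemma is the log-concavity of $f$, so let $m\ge2$.

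\subsubsection{A monotone coupling}
Replace $\phi_1,\phi_2$ in \eqref{eq:energy} by their Moreau envelopes. These are finite and convex, have Lipschitz derivatives, and increase to $\phi_1,\phi_2$. The regularized energy grows quadratically. Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Run the diffusion
\[
dy=-\Pi\nabla\mathcal E(y)\,d\tau+\sqrt2\,\Pi\,dB_\tau
\]
on the two hyperplanes $\sum y_j=x_0$ and $\sum y_j=x_1$, with the same Brownian motion and with ordered starting points. The difference $\xi$ of the two solutions satisfies
\[
\dot\xi_j=-\alpha_j\xi_j-\sum_kw_{jk}(\xi_j-\xi_k)+\frac1m\sum_k\alpha_k\xi_k .
\]
Here $\alpha_j\ge0$ and $w_{jk}=w_{kj}\ge0$ are bounded difference quotients of $\phi_1'$ and $\phi_2'$. The pair terms cancel in the last sum. All off-diagonal coefficients of this linear system are nonnegative, so $\xi\ge0$ for all time.

Each diffusion converges in law to the Gibbs measure on its hyperplane. Take a weak limit of the joint laws, and then remove the regularization by dominated convergence. This gives a monotone coupling of $\pi_{x_0}$ and $\pi_{x_1}$.

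\subsubsection{Interpolation}
Let $p_0,p_1$ be the densities of $\pi_{x_0},\pi_{x_1}$ on their hyperplanes. Transport $p_0$ optimally to $p_1$ for the cost
\[
K_n(z)=|z|^2+n\sum_j\min(z_j,0)^4,\qquad z=y^1-y^0 .
\]
We use the following facts for a $C^2$ uniformly convex cost of the displacement and compactly supported densities (see \cite{GM} and \cite[Prop.~2.4 and Appendix]{Agu}). The optimal plan is given by a map $T$. Almost everywhere, its approximate differential $DT$ has positive eigenvalues and $p_0(y)=p_1(Ty)\det DT(y)$. The map $T_\theta=(1-\theta)\mathrm{id}+\theta T$ is injective on a set of full measure, and it sends $p_0$ to a density whose value at $T_\theta y$ is $p_0(y)/\det DT_\theta(y)$.

The arithmetic--geometric mean inequality gives $\det DT_\theta\ge(\det DT)^\theta$. So, by convexity of $\mathcal E$, that value is at most
\[
p_0(y)^{1-\theta}p_1(Ty)^\theta\le\frac{e^{-\mathcal E(T_\theta y)}}{f(x_0)^{1-\theta}f(x_1)^\theta}.
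\]
This is \eqref{eq:tr}, and it is preserved under weak limits of the plans. The monotone coupling has cost bounded in $n$, so the optimal plans satisfy $\E\sum_j\min(z_j,0)^4=O(1/n)$. Any weak limit of them is therefore monotone.

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}

Integration by parts in \eqref{eq:jac} gives, for smooth $g$,
\begin{equation}\label{eq:stein}
\E\Big[\Big(N\sum\lambda_j-d\Big)g\Big]=\E\sum_j\lambda_j(1-\lambda_j)\,\partial_jg .
\end{equation}
Taking $g=1$ gives the mean. Taking functions of $X$ gives \eqref{eq:ibp}, and $g=X$ gives $\E S\le\sigma\sqrt v$. For traceless Hermitian $N\times N$ matrices $A,B$ and a Haar unitary $O$, we have $\E(\tr AOBO^\dagger)^2=\tr A^2\tr B^2/(N^2-1)$ \cite{Mec}. Applied to centered projections of ranks $t$ and $r$, this gives $v$. Its order of magnitude follows because $t,r,N-t,N-r$ are a permutation of $m,m+a,m+b,N-m$.

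The ordered density \eqref{eq:jac} is log-supermodular. Increasing functions of $\lambda$ are therefore positively correlated \cite{KR}, which proves the last assertion of the lemma. It also shows that $\Var\sum\varphi(\lambda_j)\le\Var\sum\tilde\varphi(\lambda_j)$ whenever $|\varphi'|\le\tilde\varphi'$, since $\tilde\varphi\pm\varphi$ are both increasing. Thus $\Var S\le\sigma^2\le\rho^2v/N^2$. By the same comparison and Selberg's integral \cite{For},
\begin{equation}\label{eq:selb}
\sigma^2\le\Var\sum\log\lambda_j=\sum_{j=1}^m\sum_{i=1}^{m+b}\frac1{(a+i+j-1)^2},
\end{equation}
which completes \eqref{eq:var}.

Put $\bar\lambda=(m+a)/N$ and $T_k=\E\sum\lambda_j^k(1-\lambda_j)$. By \eqref{eq:stein}, $T_1=v/N\ge m\bar\lambda(1-2\bar\lambda)$. Also $T_2\le\min(T_1,\,m\bar\lambda-T_1)$. Treating $\bar\lambda\ge1/4$ and $\bar\lambda<1/4$ separately, we get $T_2\le4\bar\lambda T_1$. Jensen's inequality gives $\E S\ge\rho T_1/(1+\rho T_2/T_1)$, and hence \eqref{eq:ES}.

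Finally let $\sigma$ be bounded. If $a\ge m$, then \eqref{eq:selb} is at most $m(m+b)/(a(N-m))\le8v/(m+a)^2$. If $a<m$, then $v/(m+a)^2\ge c$. In both cases $\sigma\le C\sqrt v\min\{\rho/N,\,1/(m+a)\}$. Together with \eqref{eq:ES} this gives $\E S\ge c\sigma\sqrt v$.

\section{Proof of Lemma \ref{lem:jump}}\label{app:jump}

Suppose that $\sigma f(R)\ge c$ along a subsequence. Since $f/(1-F)$ is nondecreasing,
\begin{equation}\label{eq:jump}
f(x)\ge c/\sigma\qquad\text{whenever }x\ge R\text{ and }F(x)\le1/2 .
\end{equation}

Assume first that $v\to\infty$. Fix $s\in(0,1/2)$ and let $B=\{X\ge R,\ F(X)\le s\}$, so that $\PP(B)\to s$. By \eqref{eq:ibp}, the Cauchy--Schwarz inequality and \eqref{eq:jump}, we have $\E[S\mid B]\le C\sigma\sqrt{vs}$. On the other hand, Lemma \ref{lem:mom} gives
\[
\E[S\mid B]\ge\E S-\sqrt{\Var S/\PP(B)}\ge c\sigma\sqrt v-\sigma/\sqrt{\PP(B)} .
\]
For small fixed $s$ these bounds are incompatible.

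Now assume that $v$ is bounded. Along a subsequence, $m$ is fixed and one of the following holds.
\begin{itemize}
\item The parameter $a$ is fixed. Then $N\lambda$ converges in law to a Jacobi or Laguerre vector $\xi$, whose density near the origin is comparable to $\prod(\xi_i-\xi_j)^2\prod\xi_j^a$. According as $\rho/N$ tends to $0$, to $\varrho\in(0,\infty)$ or to $\infty$, an increasing affine image of $X$ converges to $\sum\xi_j$, $\sum\log(1+\varrho\xi_j)$ or $\sum\log\xi_j$.
\item The parameter $b$ is fixed and $a\to\infty$. Then $N(1-\lambda)$ converges to a Laguerre vector $\xi$, and an increasing affine image of $X$ converges to $-\sum\xi_j$.
\end{itemize}
The variances converge as well, by log-concavity. So \eqref{eq:jump} and $F(R)\to0$ imply that the limiting distribution function $G$ has a point $z$ with $G(z)=0$ and $G(z+s)\ge cs$ for small $s>0$. But the first two limits have $G(s)=O(s^d)$ at their left endpoint $0$, with $d\ge2$, and the other two are unbounded below. This is a contradiction.

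\section{Proof of Proposition \ref{prop:high}}\label{app:high}

We may pass to subsequences freely, so let $m,a,k_0$ be fixed. Put $\varrho=\rho/N\to\infty$ and $\gamma_j=\rho\lambda_j$. The density of $\gamma$ is
\begin{equation}\label{eq:pg}
p(\gamma)=C_N\,\varrho^{-d}\prod_{i<j}(\gamma_i-\gamma_j)^2\prod_j\gamma_j^a(1-\gamma_j/\rho)^b,\qquad C_N\asymp1 .
\end{equation}
By homogeneity, $f(x)\asymp\varrho^{-d}x^{d-1}$ on $(0,1]$. If $R\to0$, Theorem \ref{thm:steep} applies with $W=1-R$. So assume $R\ge c$.

As in Appendix \ref{app:jump}, $X-m\log\varrho$ has a limit law that is unbounded below. Hence $R-m\log\varrho\to-\infty$. Along a subsequence there is thus $k\in\{0,\dots,m-1\}$ such that $\vartheta=R-k\log\varrho$ is bounded below and $e^\vartheta=o(\varrho)$.

Until the last step we assume $\det(\bI+\delta)\ge1/3$. All estimates are uniform in such $\delta$. For $0\le M\le\bI$ we then have
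\begin{equation}\label{eq:det}
c\le\det(\bI+\delta M)\le C,\qquad \det(\bI+\delta M)=1+\tr\delta M+O(|\delta|^2).
\end{equation}
In particular, only spectra with $X\le R+C$ can be in outage.

\subsubsection{Orders of magnitude}
Let $s_j=a+1+2(m-j)$, and define
\[
\bar p(\gamma)=\varrho^{-d}\prod_{j\le m}(1+\gamma_j)^{s_j-1}\prod_{j\le k}e^{-\gamma_j/\varrho}\quad\text{on }[0,\infty)^m,\qquad \mathcal M=\varrho^{\,s_1+\dots+s_k-d}\,e^{s_{k+1}\vartheta}.
\]
Then $p+(1+\gamma_m)|\partial_mp|\le C\bar p$ in the interior of the support.

Choose $\eta\to0$ so slowly that $e^\vartheta\eta^{-k}=o(\eta\varrho)$. Let $\mathcal G=\{\gamma_k\ge\eta\varrho\}$, with no condition if $k=0$. For every fixed $C$,
\begin{equation}\label{eq:mass}
F(R)\ge c\mathcal M,\qquad \int_{X\le R+C}\bar p=O(\mathcal M),\qquad \int_{\{X\le R+C\}\setminus\mathcal G}\bar p=o(\mathcal M).
\end{equation}
For the first bound, let $\tau_j$ equal $\varrho$, $e^\vartheta$ or $1$ according as $j\le k$, $j=k+1$ or $j>k+1$. For a small constant $\iota$, the box $\iota^j\tau_j\le\gamma_j\le2\iota^j\tau_j$ lies in $\{X<R\}$ and has probability of order $\mathcal M$.

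For the other two bounds, pass to the variables $y_j$ and integrate over $y_{k+1}$ first. This leaves $C\varrho^{-d}e^{s_{k+1}R}$ times a product of one-dimensional integrals with exponents $s_j-s_{k+1}$. Those with $j>k+1$ converge, and those with $j\le k$ are $O(\varrho^{s_j-s_{k+1}})$. The restriction $\gamma_k<\eta\varrho$ gains a factor $O(\eta^2)$.

\subsubsection{Splitting the density}
Define $p_0$ on $\mathcal G$ by making two replacements in \eqref{eq:pg}: $\gamma_i-\gamma_j$ becomes $\gamma_i$ for $i\le k<j$, and $(1-\gamma_j/\rho)^b$ becomes $1$ for $j>k$. Put $p_0=0$ outside $\mathcal G$.

On $\mathcal G\cap\{X\le R+C\}$ we have $1+\gamma_{k+1}=o(\eta\varrho)$. The upper constraint on $\gamma_{k+1}$ is therefore inactive there, $p/p_0=1-o(1)$, and $(1+\gamma_m)\partial_m(p/p_0)=o(1)$. So, for a suitable $\eta'\to0$, on $\{X\le R+C\}$ we can write $p=(1-\eta')p_0+p_1$ with
\begin{equation}\label{eq:p1}
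p_1\ge0,\qquad p_1+(1+\gamma_m)|\partial_mp_1|\le\bar p_1:=(o(1)+C1_{\mathcal G^c})\,\bar p .
\end{equation}
In this range $p_1$, extended by zero, is absolutely continuous in $\gamma_m\ge0$. Indeed, it vanishes at $\gamma_m=\gamma_{m-1}$, and for $m=1$ the point $\gamma_1=\rho$ is out of range.

\subsubsection{The remainder $p_1$}
Fix $\gamma_1,\dots,\gamma_{m-1}$ and put $w=\exp(R-\sum_{j<m}y_j)$. The isotropic input is in outage for $\gamma_m<w-1$. Since $e^{I_Q}$ is affine in $\gamma_m$, the input $Q$ is in outage for $\gamma_m<\gamma^*=(w-\alpha_0)/\alpha_1$. Here $\alpha_i$ is $\det(\bI+\delta M)$ with the eigenvalue of $M$ that belongs to $\gamma_m$ set equal to $i$.

If $w$ is below a small constant, both thresholds are negative. Otherwise \eqref{eq:det} gives
\[
|\gamma^*-(w-1)|\le Cw|\delta|,\qquad |\E_V\gamma^*-(w-1)|\le Cw|\delta|^2,
\]
and every nonnegative point $s$ between the thresholds has $1+s\asymp w$.

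Let $H(s)=\int_0^{s_+}p_1\,d\gamma_m$, and let $\bar p_1(w)$ be the value of $\bar p_1$ at $\gamma_m=w$. Between the thresholds, \eqref{eq:p1} gives $0\le H'\le C\bar p_1(w)$ and $H''\ge-C\bar p_1(w)/w$. The latter holds as a distribution, because the jump of $H'$ at zero is upward. Hence
\[
\E_VH(\gamma^*)-H(w-1)\ge-C|\delta|^2w\,\bar p_1(w)\ge-C|\delta|^2\int_0^w\bar p_1\,d\gamma_m .
\]
By \eqref{eq:mass}, passing from $\rho\bI$ to $Q$ lowers the $p_1$-mass of the outage event by at most $o(\mathcal M)|\delta|^2$.

\subsubsection{The main part $p_0$}
Fix $\gamma_1,\dots,\gamma_k$ in $\mathcal G$. Let $\Lambda$ be the diagonal matrix of these values and $k_0$ copies of $\rho$. Put $t'=t-k-k_0$ and $r'=r-k-k_0$. Under $p_0$, the remaining eigenvalues are distributed as those of $G^\dagger G$, where $G$ has a constant multiple of Lebesgue measure on $\mathbb C^{r'\times t'}$.

Write $\tilde Q=V^\dagger(\bI+\delta)V$ in the corresponding blocks. Then
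\[
\det\big(\bI+\tilde Q(\Lambda\oplus G^\dagger G)\big)=\det(\bI+\Lambda)\;u\;\det(\bI+GQ'G^\dagger),
\]
where
\[
u=\frac{\det(\bI+\tilde Q_{11}\Lambda)}{\det(\bI+\Lambda)},\qquad Q'=\tilde Q_{22}-\tilde Q_{21}(\tilde Q_{11}+\Lambda^{-1})^{-1}\tilde Q_{12}.
\]
Let $\Phi(x)$ be the volume of $\{\log\det(\bI+GG^\dagger)<x\}$ and let $R_1=R-\sum_{j\le k}y_j$. After the substitution $G\mapsto GQ'^{-1/2}$, the volume of the outage event is
\[
D^{-r'}\Psi(u),\qquad\text{where }D=u\det Q',\quad \Psi(u)=u^{r'}\Phi(R_1-\log u).
\]

By Hua's integral \cite{Hua}, the Laplace transform of $\Phi$ is $\pi^{r't'}s^{-1}\prod_{i\le t',\,l\le r'}(s-i-l+1)^{-1}$. It contains the factors $(s-r')^{-1}$ and $(s-r'+1)^{-1}$. So $\Phi$ is the convolution of $e^{r'x}(1-e^{-x})_+$ with a positive measure. Consequently $\Psi$ is a positive mixture of the functions $(1-ue^{-z})_+$, and is convex and nonincreasing.

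The variable $u$ is a convex combination of principal minors of $\tilde Q$. Each of these has mean at most one by Maclaurin's inequality, so $\E_V\Psi(u)\ge\Psi(1)$. By \eqref{eq:det}, $u=1+O(|\delta|)$ and $u\ge2c$ for a small constant $c$. Convexity then gives $|\Psi(u)-\Psi(1)|\le C|\delta|\Psi(c)$.

Next let $J=V((\bI+\Lambda)^{-1}\oplus0)V^\dagger$, which is $o(1)$. A Schur complement gives
\[
D=\det(\bI+\delta-\delta J)=\det(\bI+\delta)\big(1-\tr\delta J+o(1)|\delta|^2\big).
\]
Since $\E_V\tr\delta J=0$, we conclude that
\[
\E_V[D^{-r'}\Psi(u)]\ge\det(\bI+\delta)^{-r'}\Psi(1)-o(1)|\delta|^2\Psi(c).
\]
On integration over $\gamma_1,\dots,\gamma_k$, the factor $\Psi(1)$ gives the isotropic $p_0$-mass of outage, which is $(1+o(1))F(R)$. The factor $\Psi(c)$ gives $O(\mathcal M)$.

\subsubsection{Conclusion}
We have $r'\ge1$ and $\det(\bI+\delta)^{-1}-1\ge c|\delta|^2$. Adding the two parts gives
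\[
\frac{P_Q(R)}{F(R)}\ge1+(1-o(1))\big(\det(\bI+\delta)^{-1}-1\big)>1 .
\]
Finally suppose that $\det(\bI+\delta)<1/3$. The segment from $\rho\bI$ to $Q$ contains a point $Q_1$ with $\det(Q_1/\rho)=1/3$. By concavity of the mutual information, outage for $Q_1$ implies outage for $\rho\bI$ or for $Q$. Therefore $P_Q(R)\ge P_{Q_1}(R)-F(R)\ge(2-o(1))F(R)$, which completes the proof.

\end{document}
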